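# Optimal deterministic algorithms for systems of Lipschitz convex inequalities and variational inclusions with bounded monotone terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that evaluate one member of a family at a time. Let $f_1,\dots,f_N$ be $G$-Lipschitz convex functions on a real Hilbert space, known through values and subgradients, and let $\kappa=GR/\varepsilon\ge1$. We show that every convex system of upper bounds on these functions, posed in a ball of radius $R$, can be solved within $\varepsilon$ or shown to be inconsistent with $O(N\kappa+\kappa^2)$ evaluations. The classical bound is $O(N\kappa^2)$. The result covers the convex feasibility problem and the minimization of the mean or the maximum. For these three problems it is optimal among deterministic algorithms when the space is infinite-dimensional and $\kappa\ge16$. For a variational inclusion whose forward part is the mean of $N$ monotone mappings bounded by $G$, an explicit incremental scheme reaches gap $\varepsilon$ with at most $\kappa^2+N\kappa+N$ evaluations. In infinite dimension, no deterministic algorithm improves the coefficient of $\kappa^2$. We also give an application to infinite families. Only evaluations of the members are counted.

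**Keywords:** convex feasibility problem, variational inclusion problem, incremental subgradient method, oracle complexity, common fixed point

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\mathbb B_R=\{x\in H:\|x\|\le R\}$. The resolvent of a maximal monotone mapping $M:H\to2^H$ is $J_{M,\eta}=(I+\eta M)^{-1}$. We write $s_+=\max\{s,0\}$.

Given convex functions $f_i:H\to\mathbb R$, the *convex feasibility problem* asks for a point $x$ with
$$f_i(x)\le0,\qquad i=1,\dots,N.\tag{1.1}$$
This is the common fixed point problem for the subgradient projectors of the $f_i$, which are metric projections when the $f_i$ are distance functions (see [2]). Given monotone mappings $B_i$ and a maximal monotone mapping $M$, we also consider the *variational inclusion problem*
$$0\in Bu+Mu,\qquad B=\frac1N\sum_{i=1}^NB_i.\tag{1.2}$$
Its usual measure of accuracy is
$$\operatorname{gap}_R(x)=\sup\{\langle v,x-u\rangle:\ u\in\mathbb B_R,\ v\in Bu+Mu\}.$$

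An *evaluation* returns, for one index $i$ and one point $x$, the value and a subgradient of $f_i$ at $x$, or an element of $B_ix$. An algorithm must succeed whichever element is returned. We put $\kappa=GR/\varepsilon$, where $G$ bounds the returned vectors and $\varepsilon$ is the required accuracy.

In 2011, Kangtunyakarn [1] treated an infinite family of nonexpansive mappings $T_i$ through the $K$-mappings
$$K_n=(\lambda_nT_n+(1-\lambda_n)I)\cdots(\lambda_1T_1+(1-\lambda_1)I),\qquad\sum_i\lambda_i<\infty.\tag{1.3}$$
Combining these with a sweep through finitely many variational inclusions gave strong convergence to a common solution. Schemes of this kind visit the members one after another, and the convergence theorem does not say how many visits are needed. We ask how this number must grow with the size of the family for (1.1) and (1.2).

For a single function, the answer is of order $\kappa^2$ by Nemirovsky and Yudin [3]. Evaluating the whole family at every step therefore costs $N\kappa^2$. The cyclic subgradient projections of Censor and Lent [4], which iterate products of the form (1.3), have a worst-case guarantee of the same order.

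In 2001, Nedić and Bertsekas [5] analysed the incremental scheme
$$x_{k+1}=P_C(x_k-\eta g_k),\qquad g_k\in\partial f_{i_k}(x_k),\tag{1.4}$$
for minimizing the mean of the $f_i$ over a closed convex set $C$. Their estimates give $O(N\kappa^2)$ evaluations for the cyclic order and $O(\kappa^2)$ for independent random indices.

In 2016, Woodworth and Srebro [6] proved that deterministic algorithms need $\Omega(N\kappa)$ evaluations. They attained this bound with exact proximal mappings of the $f_i$. Using subgradients alone, Lan, Lee and Zhou [7] reduced the number of communication rounds to order $1/\varepsilon$, but each function is still evaluated order $1/\varepsilon^2$ times.

In 2021, Carmon et al. [8] and Asi et al. [9] showed that the randomized complexity of minimizing $\max_if_i$ is $N\kappa^{2/3}+\kappa^2$, up to logarithmic factors. See [10] for a recent comparison with the deterministic full scan. To our knowledge, the dimension-free deterministic complexity of all these problems was only known to lie between $N\kappa+\kappa^2$ and $N\kappa^2$.

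In this article we prove that the smaller order is the true one. The upper bound holds for the more general problem
$$\text{find }x\text{ such that }(x,f_1(x),\dots,f_N(x))\in D.\tag{1.5}$$
Here $D\subset\mathbb B_R\times\mathbb R^N$ is any known closed convex set that is *downward closed*: if $(x,t)\in D$ and $t'\le t$ coordinatewise, then $(x,t')\in D$. Thus one may impose bounds on single functions, on means, on sums of the largest values, or on all of these together.

Theorem 3.1 solves (1.5) with $O(N\kappa+\kappa^2)$ evaluations. In particular, up to $\kappa$ functions cost no more than one function, apart from an absolute factor. Theorem 3.2 adds a linear correction to (1.4) and obtains, after $n$ evaluations made in complete sweeps,
$$\operatorname{gap}_R(\bar x)\le GR\Big(\frac1{\sqrt n}+\frac N{2n}\Big).$$
Theorem 3.3 gives the matching lower bounds in high dimension. The results do not cover arbitrary nonexpansive mappings, whose residuals $\|x-T_ix\|$ need not be convex.

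Both algorithms rest on one device. Convexity or monotonicity controls the $i$th member at the average of the points where that member was evaluated, so the task is to make these $N$ averages agree. We *subtract* from the dual averaging objective a convex penalty for the disagreement that would remain if the iterate stopped moving. If every member is revisited soon enough, the difference stays strongly convex, and its minimum controls the error and the disagreement together.

Dual averaging is due to Nesterov [11], and the induction on minimum values is the follow-the-leader argument (see [12]). Separate copies of the variable that are forced to agree appear in [13, 7]. Logarithmic potentials for systems of inequalities appear in [14]. The lower bounds adapt known constructions [3, 15, 6].

## 2 Preliminaries

This section introduces the potential used in Theorem 3.1 and two operations on it. A function $\Psi$ is *$\mu$-strongly convex* if $\Psi-\frac\mu2\|\cdot\|^2$ is convex.

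**Lemma 2.1.** (see [16]) *Let $\Omega$ be a nonempty closed convex subset of a Hilbert space. Let $\Psi$ be Fréchet differentiable near $\Omega$ and $\mu$-strongly convex on $\Omega$, with $\mu>0$. Then*
$$\Psi(y')\ge\Psi(y)+\Psi'(y)(y'-y)+\tfrac\mu2\|y'-y\|^2,\qquad y,y'\in\Omega.$$
*Moreover, $\Psi$ has a unique minimizer $y$ on $\Omega$, characterized by $\Psi'(y)(y'-y)\ge0$ for all $y'\in\Omega$.*

Fix positive numbers $\lambda_1,\dots,\lambda_N$ with $\sum_i\lambda_i\le1$. Give $H\times\mathbb R^N$ the Hilbert norm
$$|y|^2=\|x\|^2+\sum_i\lambda_it_i^2,\qquad y=(x,t).$$
Fix also a nonempty closed convex set $\Omega\subset\mathbb B_1\times[-1,1]^N$. All minima in this section are taken over $\Omega$. Put
$$\nu(z)=\sqrt{1+\|z\|^2},\qquad
\rho(s)=\begin{cases}\log s-s+1,&0<s\le1,\\0,&s\ge1.\end{cases}$$
The first and second derivatives of $\nu$ have norm at most $1$. The function $\rho$ is concave and nonpositive, and $\rho'(s)=(1/s-1)_+$.

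**Definition 2.1.** *A* state *consists of a continuous affine function $\ell$ on $H\times\mathbb R^N$ and triples $(r_i,z_i,b_i)\in\mathbb R\times H\times[0,\infty)$, $i=1,\dots,N$, such that the* slack functions
$$S_i(x,t)=r_i+b_it_i-\nu(z_i-b_ix)$$
*satisfy $S_i>0$ and $S_i\ge4b_i$ on $\Omega$. The* potential *of the state is*
$$\Psi(y)=\tfrac12|y|^2+\ell(y)+\sum_i\lambda_i\rho(S_i(y)).$$

**Lemma 2.2.** *For every state and all $\theta_1,\dots,\theta_N\in[0,1]$, the function*
$$\Psi_\theta(y)=\tfrac12|y|^2+\ell(y)+\sum_i(1-\theta_i)\lambda_i\rho(S_i(y))\tag{2.1}$$
*is $\frac12$-strongly convex on $\Omega$. In particular, so is $\Psi$.*

*Proof.* Restrict $S_i$ to a segment in $\Omega$ with direction $(\xi,\zeta)$. Along this segment,
$$|S_i'|\le b_i(|\zeta_i|+\|\xi\|),\qquad|S_i''|\le b_i^2\|\xi\|^2.$$
Both $\rho'(s)$ and the local Lipschitz constant of $\rho'$ at $s$ are at most $s^{-2}$. Hence $(\rho\circ S_i)'$ is Lipschitz on the segment, and almost everywhere
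$$|(\rho\circ S_i)''|\le\frac{|S_i'|^2+|S_i''|}{S_i^2}\le\frac3{16}(\|\xi\|^2+\zeta_i^2).$$
Since $\sum_i\lambda_i\le1$, the second derivative of $\Psi_\theta$ along the segment is at least $\frac{13}{16}|(\xi,\zeta)|^2$ almost everywhere. $\square$

The first operation uses no evaluation.

**Lemma 2.3.** *Given a state and $\theta\in[0,1]^N$, let $y=(x,t)$ minimize $\Psi_\theta$. For every $i$, make the replacement*
$$(r_i,z_i,b_i)\leftarrow(r_i+\theta_ib_it_i,\ z_i-\theta_ib_ix,\ (1-\theta_i)b_i).\tag{2.2}$$
*The result is a state. Its potential $\Psi^+$ is minimized at $y$, and $\min\Psi^+\ge\min\Psi$.*

*Proof.* The new slack functions are
$$S_i^+(y')=S_i(\theta_iy+(1-\theta_i)y').$$
By convexity of $\Omega$, they are positive and at least $4b_i\ge4(1-\theta_i)b_i$ on $\Omega$. The same formula gives
$$\Psi^+(y)=\Psi(y),\qquad(\Psi^+)'(y)=\Psi_\theta'(y).$$
By Lemmas 2.1 and 2.2, $y$ minimizes $\Psi^+$. Therefore $\min\Psi^+=\Psi(y)\ge\min\Psi$. $\square$

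The second operation records one evaluation.

**Lemma 2.4.** *Suppose that a state has $b_i=0$, so that $S_i$ is a constant $s>0$, and that $y=(x,t)$ minimizes its potential $\Psi$. Let $\lambda_i\le\delta\le1$, $\varphi\in[-1,1]$ and $g\in\mathbb B_1$. Put*
$$\tau=\frac s{8+\varphi-t_i-\delta},\qquad\alpha=\lambda_i\Big(\frac18-\tau\Big)_+,\tag{2.3}$$
*and make the replacements*
$$\begin{aligned}(r_i,z_i,b_i)&\leftarrow(r_i+\tau(\delta-\varphi),\ z_i+\tau x,\ \tau),\\
\ell(x',t')&\leftarrow\ell(x',t')+\alpha\big(\varphi+\langle g,x'-x\rangle-t_i'\big).\end{aligned}\tag{2.4}$$
*The result is a state, and its potential $\Psi^+$ satisfies*
$$\min\Psi^+\ge\min\Psi+\tfrac12\alpha\delta.$$

*Proof.* Put $v=\varphi-t_i-\delta$. Then $v\ge-3$, so $\tau>0$, and
$$S_i^+(y)=s-\tau v=8\tau.$$
For $y'=(x',t')\in\Omega$ it follows that
$$S_i^+(y')\ge8\tau-\tau|t_i'-t_i|-\tau\|x'-x\|\ge4\tau.$$
Thus we have a state.

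Let $\Xi=\Psi^+-\Psi$, and note that $\alpha=\lambda_i\tau\rho'(8\tau)$. By concavity of $\rho$,
$$\begin{aligned}\Xi(y)&=\alpha(v+\delta)+\lambda_i\big(\rho(8\tau)-\rho(s)\big)\\&\ge\alpha(v+\delta)+\lambda_i\rho'(8\tau)(8\tau-s)=\alpha\delta.\end{aligned}$$
The function $\Xi$ does not depend on $t_j'$ for $j\ne i$. Its derivative in $t_i'$ at $y$ is $-\alpha+\lambda_i\tau\rho'(8\tau)=0$. Its gradient in $x'$ at $y$ is $\alpha(g+\nabla\nu(z_i))$, with the old value of $z_i$, and this has norm at most $2\alpha$.

Apply Lemma 2.1 to $\Psi^+$ and use $\Psi'(y)(y'-y)\ge0$. For every $y'\in\Omega$,
$$\begin{aligned}\Psi^+(y')&\ge\Psi(y)+\alpha\delta-2\alpha\|x'-x\|+\tfrac14\|x'-x\|^2\\&\ge\min\Psi+\alpha\delta-4\alpha^2.\end{aligned}$$
The conclusion follows because $\alpha\le\lambda_i/8\le\delta/8$. $\square$

## 3 Main results

**Theorem 3.1.** *Let $f_i:H\to\mathbb R$ be convex and $G_i$-Lipschitz for $i=1,\dots,N$. Let $D\subset\mathbb B_R\times\mathbb R^N$ be a known closed, convex and downward closed set. Let $0<\varepsilon_i\le G_iR$ and $\kappa_i=G_iR/\varepsilon_i$. There is a deterministic algorithm that makes at most*
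$$450\Big(\sum_{i=1}^N\kappa_i+\max_i\kappa_i^2\Big)\tag{3.1}$$
*evaluations and either reports correctly that (1.5) has no solution, or returns $\bar x$ with*
$$\big(\bar x,\ f_1(\bar x)-\varepsilon_1,\dots,f_N(\bar x)-\varepsilon_N\big)\in D.\tag{3.2}$$

*Proof.* The proof has five steps.

**Step 1.** We normalize the problem.

Evaluate every $f_i$ at $0$. Replace $f_i(x)$ by $(f_i(Rx)-f_i(0))/(G_iR)$, and transform $D$ accordingly. We may then assume that
$$R=G_i=1,\qquad f_i(0)=0,\qquad\varepsilon_i=1/\kappa_i.$$
In particular, $|f_i|\le1$ on $\mathbb B_1$.

Let $\Omega=D\cap(H\times[-1,1]^N)$. Every solution $u$ of (1.5) has $(u,f_1(u),\dots,f_N(u))\in\Omega$, so if $\Omega$ is empty we report that there is no solution. Otherwise put
$$\delta_i=\frac1{3\kappa_i},\qquad L=\sum_i\frac1{\delta_i}+\max_i\frac1{\delta_i^2},\qquad\lambda_i=\frac1{L\delta_i}.$$
Then $\sum_i\lambda_i\le1$ and $\lambda_i\le\delta_i\le1$, so Section 2 applies.

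**Step 2.** We define the algorithm.

Start from $\ell=0$ and $(r_i,z_i,b_i)=(2,0,0)$. This is a state with $S_i\equiv1$ and $\min\Psi\ge0$. Introduce a clock $\sigma=0$ and a running sum $\bar y=(\bar x,\bar t)=0$. The number $\delta_ib_i$ will be the clock time remaining before $f_i$ is evaluated again. Repeat the following instructions.

(a) Put $\Delta=\min\{1-\sigma,\delta_1b_1,\dots,\delta_Nb_N\}$. Put $\theta_i=\Delta/(\delta_ib_i)$ for all $i$ if $\Delta>0$, and $\theta=0$ if $\Delta=0$.

(b) Let $y=(x,t)$ minimize (2.1) over $\Omega$, and perform (2.2). Add $\Delta$ to $\sigma$ and $\Delta y$ to $\bar y$. If $\sigma=1$, return $\bar x$ and stop.

(c) Otherwise some $b_i$ is now zero. Take the least such $i$, and evaluate $\varphi=f_i(x)$ and $g\in\partial f_i(x)$. Perform (2.3) and (2.4) with $\delta=\delta_i$.

(d) If the new potential has $\min\Psi>1$, report that there is no solution and stop.

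By Lemma 2.3, the point $y$ minimizes the current potential when (c) begins, so Lemma 2.4 applies. Hence we always have a state, and $\min\Psi$ never decreases.

**Step 3.** We show that a report in (d) is correct.

Suppose that $u$ solves (1.5), and let $y^*=(u,f_1(u),\dots,f_N(u))\in\Omega$. By the subgradient inequality, every term added to $\ell$ is nonpositive at $y^*$. Since $\rho\le0$, at all times
$$\min\Psi\le\Psi(y^*)\le\tfrac12|y^*|^2\le1.$$

**Step 4.** We count the evaluations.

First consider the executions of (c) with $\tau\le1/16$. For these, $\alpha\ge\lambda_i/16$. By Lemma 2.4, each raises $\min\Psi$ by at least
$$\frac{\lambda_i\delta_i}{32}=\frac1{32L}.$$
Because of (d), there are at most $32L+1$ of them.

Next consider the executions with $\tau>1/16$ and a fixed index $i$. Instruction (b) lowers $\delta_ib_i$ by exactly $\Delta$. So after such an execution, the clock advances by $\delta_i\tau>\delta_i/16$ before $f_i$ is evaluated again. All evaluations occur at clock times in $[0,1)$, so there are at most $16/\delta_i+1$ such executions.

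Thus the algorithm stops. Including Step 1, the number of evaluations is at most
$$32L+16\sum_i\frac1{\delta_i}+2N+1\le49L,$$
where we used $2N+1\le3N\le L$. Since $L=3\sum_i\kappa_i+9\max_i\kappa_i^2$, this proves (3.1).

**Step 5.** We show that a returned point satisfies (3.2).

At the end $\sigma=1$, so $\bar y$ is a convex combination of points of $\Omega$ and lies in $\Omega$. Fix $i$. Let $x_k$ be the points at which $f_i$ was evaluated in (c), let $\tau_k$ be the corresponding values of $\tau$, and put $P=\sum_k\tau_k$.

In every use of (2.2) we have $\theta_ib_i=\Delta/\delta_i$. Summing the updates (2.2) and (2.4) gives the final values
$$b_i=P-\frac1{\delta_i},\qquad z_i=\sum_k\tau_kx_k-\frac{\bar x}{\delta_i},\qquad r_i=2+\delta_iP-\sum_k\tau_kf_i(x_k)+\frac{\bar t_i}{\delta_i}.$$
In particular $P\ge1/\delta_i$. Put $\hat x=P^{-1}\sum_k\tau_kx_k$. Using $\nu(z)\ge\|z\|$, convexity and the Lipschitz property, we obtain
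$$\begin{aligned}0<S_i(\bar y)&=2+P(\delta_i+\bar t_i)-\sum_k\tau_kf_i(x_k)-\nu\big(P(\hat x-\bar x)\big)\\
&\le2+P\big(\delta_i+\bar t_i-f_i(\hat x)-\|\hat x-\bar x\|\big)\\
&\le2+P\big(\delta_i+\bar t_i-f_i(\bar x)\big).\end{aligned}$$
Hence
$$f_i(\bar x)-\bar t_i\le\delta_i+2/P\le3\delta_i=\varepsilon_i.$$
Since $(\bar x,\bar t)\in D$ and $D$ is downward closed, (3.2) follows. $\square$

The minimizations in this algorithm involve only $D$ and stored data. They require no evaluations and are assumed to be exact. For the inclusion (1.2), a quadratic penalty suffices, and the resulting scheme is explicit.

**Theorem 3.2.** *Let $M:H\to2^H$ be maximal monotone. Let $B_1,\dots,B_N:H\to2^H$ be monotone, with $\emptyset\ne B_ix\subset\mathbb B_G$ for every $x\in\operatorname{dom}M$. Let $R>0$ and $n=pN$ with $p\in\mathbb N$. Let $i_1,\dots,i_n$ consist of $p$ consecutive permutations of $1,\dots,N$. Put*
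$$q=\frac1{\sqrt n}+\frac N{2n},\qquad\omega=\frac2{nq},\qquad\eta=\frac R{Gnq},$$
$$d_k(i)=\#\{j\le k:i_j=i\}-\frac kN,\qquad a_k=1-\omega\sum_{i=1}^Nd_k(i)d_{k-1}(i).$$
*Starting from $w_0=0$, define for $k=1,\dots,n$*
$$\begin{cases}c_k=\omega\sum_{j<k}d_k(i_j)x_j,\\[2pt]
x_k=J_{M,\eta/a_k}\big((w_{k-1}-c_k)/a_k\big),\\[2pt]
w_k=a_kx_k+c_k-\eta g_k,\qquad g_k\in B_{i_k}x_k.\end{cases}\tag{3.3}$$
*Then $\bar x=\frac1n\sum_kx_k$ satisfies*
$$\operatorname{gap}_R(\bar x)\le GR\Big(\frac1{\sqrt n}+\frac N{2n}\Big).\tag{3.4}$$

*Suppose in addition that $B_i=\partial f_i$ with $f_i$ convex and $G$-Lipschitz, and that $M$ is the normal cone of a closed convex set $C\subset\mathbb B_R$. Then $\bar x\in C$, and the right side of (3.4) also bounds $f(\bar x)-\min_Cf$, where $f=\frac1N\sum_if_i$.*

*In both cases, accuracy $\varepsilon$ is reached with at most $\kappa^2+N\kappa+N$ evaluations, where $\kappa=GR/\varepsilon$.*

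*Proof.* **Step 1.** We check that the scheme is well defined.

Suppose that $k$ is the $j$th position of a sweep. Then $d_k$ has $j$ entries equal to $1-j/N$, and its other entries equal $-j/N$. Therefore
$$\sum_id_k(i)=0,\qquad\sum_id_k(i)^2=j\Big(1-\frac jN\Big)\le\frac N4,\qquad d_0=d_n=0.$$
Put
$$\mu=1-\frac{\omega N}4=\frac1{q\sqrt n}.$$
By the Cauchy–Schwarz inequality, $a_k\ge\mu>0$. By the definition of the resolvent, there is $m_k\in Mx_k$ with $a_kx_k+c_k+\eta m_k=w_{k-1}$. Hence
$$w_k=-\eta\sum_{j\le k}(g_j+m_j).$$

**Step 2.** We estimate a potential.

Define $z_k(i)=\sum_{j\le k}(d_j(i)-d_{j-1}(i))x_j$ and
$$\Psi_k(u)=\tfrac12\|u\|^2+\eta\sum_{j\le k}\langle g_j+m_j,u-x_j\rangle-\frac\omega2\sum_i\|z_k(i)-d_k(i)u\|^2.$$
This quadratic function is $\mu$-strongly convex on $H$. From
$$z_k(i)-d_k(i)x_k=z_{k-1}(i)-d_{k-1}(i)x_k$$
we get $\Psi_k(x_k)=\Psi_{k-1}(x_k)$.

The difference $d_j(i)-d_{j-1}(i)$ equals $1-1/N$ if $i=i_j$ and $-1/N$ otherwise. Since $\sum_id_k(i)=0$, it follows that $\omega\sum_id_k(i)z_{k-1}(i)=c_k$. Thus
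$$\begin{aligned}\nabla\Psi_k(x_k)&=x_k-w_k+\omega\sum_id_k(i)\big(z_{k-1}(i)-d_{k-1}(i)x_k\big)\\&=a_kx_k+c_k-w_k=\eta g_k.\end{aligned}$$
By Lemma 2.1,
$$\min_H\Psi_k\ge\Psi_k(x_k)-\frac{\eta^2G^2}{2\mu}\ge\min_H\Psi_{k-1}-\frac{\eta^2G^2}{2\mu}.$$
As $\min_H\Psi_0=0$, we conclude that
$$\Psi_n(u)\ge-\frac{n\eta^2G^2}{2\mu},\qquad u\in H.\tag{3.5}$$

**Step 3.** We derive the error bounds.

Let $\bar x_i$ be the mean of the $p$ points $x_k$ with $i_k=i$, and put
$$h=\Big(\frac1N\sum_i\|\bar x_i-\bar x\|^2\Big)^{1/2}.$$
Then $z_n(i)=p(\bar x_i-\bar x)$. Divide (3.5) by $\eta n$ and insert the values of the parameters. For $u\in\mathbb B_R$ this gives
$$\frac1n\sum_k\langle g_k+m_k,x_k-u\rangle\le\frac{GRq}2+\frac{GR}{2\sqrt n}-\frac{pGh^2}R.\tag{3.6}$$

Let $v=m+\frac1N\sum_iv_i$ with $m\in Mu$ and $v_i\in B_iu$. By monotonicity, the left side of (3.6) is at least
$$\langle m,\bar x-u\rangle+\frac1N\sum_i\langle v_i,\bar x_i-u\rangle\ge\langle v,\bar x-u\rangle-Gh.$$
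Since $Gh-pGh^2/R\le GR/(4p)$, we obtain
$$\langle v,\bar x-u\rangle\le\frac{GRq}2+\frac{GR}2\Big(\frac1{\sqrt n}+\frac1{2p}\Big)=GRq.$$
This is (3.4).

In the subdifferential case, all $x_k$ lie in $C$, and $\langle m_k,x_k-u\rangle\ge0$ for $u\in C$. The left side of (3.6) is then at least
$$\frac1N\sum_i\big(f_i(\bar x_i)-f_i(u)\big)\ge f(\bar x)-f(u)-Gh,$$
and the same calculation applies.

Finally, let $n$ be the least multiple of $N$ with $n\ge\kappa^2+N\kappa$. Then
$$\kappa q\le\frac12\Big(1+\frac{\kappa^2}n\Big)+\frac{N\kappa}{2n}\le1,$$
so $GRq\le\varepsilon$. $\square$

To implement (3.3), store for each $i$ the sum of the points at which $B_i$ has been evaluated. By the description of $d_k$ in Step 1, $c_k$ can then be updated through two running sums. Each step costs one evaluation, one resolvent and a bounded number of vector operations.

We turn to the lower bounds. The first construction below follows [3, 15] and the second adapts [6]. We give the proofs because we need a form that applies to feasibility, minimization and the gap at once.

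**Theorem 3.3.** *Let $n\ge1$ and $\dim H\ge2n+2$. Consider a deterministic algorithm that makes at most $n$ evaluations and returns a point $\bar x$. There are $G$-Lipschitz convex functions $f_1,\dots,f_N$, a rule for returning subgradients, a point $u\in\mathbb B_R$ and vectors $v_i\in\partial f_i(u)$ such that $f_i(u)=0=\min_{\mathbb B_R}f_i$ for every $i$, and*
$$\frac1N\sum_if_i(\bar x)\ge\frac1N\sum_i\langle v_i,\bar x-u\rangle\ge GR\max\Big\{\frac1{\sqrt{n+1}},\ \frac N{12n+8N}\Big\}.\tag{3.7}$$

*Proof.* Assume that $G=R=1$ and that exactly $n$ evaluations are made. The first inequality in (3.7) is the subgradient inequality. We construct an instance for each term of the maximum.

**Step 1.** Let $x_1,\dots,x_n$ be the points of evaluation, and put $x_{n+1}=\bar x$. When $x_k$ is proposed, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. For every $i$ set
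$$f_i(x)=\frac1{\sqrt{n+1}}+\max_{k\le n+1}\langle e_k,x\rangle,$$
and return the vector $e_k$ with the least maximizing index. The answer at $x_k$ depends only on $e_1,\dots,e_k$, so the construction is consistent.

Take $u=-(n+1)^{-1/2}\sum_ke_k$ and $v_i=e_{n+1}$. Bounding the maximum below by the mean shows that $f_i\ge0$ on $\mathbb B_1$. Also $f_i(u)=0$, $v_i\in\partial f_i(u)$ and $\langle v_i,\bar x-u\rangle=(n+1)^{-1/2}$. For $N=1$ this is the larger term, so we may now assume that $N\ge2$.

**Step 2.** Divide the evaluations into consecutive rounds of length $\lfloor N/2\rfloor$, the last of which may be shorter. Regard the output as one further round in which no function is evaluated. Since $\lfloor N/2\rfloor\ge N/3$, the total number $m$ of rounds satisfies $m\le3n/N+2$. Also $m\le n+1$.

At the end of round $r$, choose a unit vector $e_r$ orthogonal to all points proposed so far and to $e_1,\dots,e_{r-1}$. Let $A_i$ be the set of rounds in which $f_i$ is not evaluated. Put
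$$l_1(x)=m^{-1/2}-\langle e_1,x\rangle,\qquad l_r(x)=\langle e_{r-1}-e_r,x\rangle\quad(2\le r\le m),$$
$$f_i(x)=\frac12\Big(\sum_{r\in A_i}l_r(x)^2\Big)^{1/2}.$$
The linear part of $(l_1,\dots,l_m)$ has norm at most $2$, so each $f_i$ is convex and $1$-Lipschitz. Return the gradient where $f_i>0$, and return $0$ elsewhere.

Suppose that $f_i$ is evaluated at $x$ in round $r$. Then $r\notin A_i$, and $l_{r'}(x)=0$ for all $r'>r$. The answer therefore depends only on $e_1,\dots,e_{r-1}$ and $A_i\cap\{1,\dots,r-1\}$. So this construction is also consistent.

Let $u=m^{-1/2}\sum_re_r$. All $l_r$ vanish at $u$, so $f_i(u+\cdot)$ is a seminorm. Hence there is $v_i\in\partial f_i(u)$ with $\langle v_i,\bar x-u\rangle=f_i(\bar x)$.

Since $\bar x\perp e_m$, we have $\sum_rl_r(\bar x)=m^{-1/2}$. Every round belongs to at least $N/2$ of the sets $A_i$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_if_i(\bar x)\ge\frac1{2N\sqrt m}\sum_i\sum_{r\in A_i}|l_r(\bar x)|\ge\frac1{4m}\ge\frac N{12n+8N}.\qquad\square$$

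These instances are consistent systems (1.1). With $B_i=\partial f_i$ and $M$ the normal cone of $\mathbb B_R$, they are also solvable inclusions (1.2), and the middle term of (3.7) is at most $\operatorname{gap}_R(\bar x)$. Consequently, in infinite dimension and for $\kappa\ge16$, every deterministic algorithm for either problem needs at least
$$\max\{\kappa^2-1,\ N\kappa/24\}\tag{3.8}$$
evaluations in the worst case. So Theorem 3.1 with equal $\kappa_i$ and Theorem 3.2 have the optimal order. For fixed $N$ and $\kappa\to\infty$, Theorem 3.2 also has the optimal leading constant.

We now apply Theorem 3.1 to minimization and to infinite families.

**Definition 3.1.** *An* aggregation function *is a convex function $\Phi:\mathbb R^N\to\mathbb R$ that is nondecreasing in each variable and satisfies $\Phi(0)=0$ and $\Phi(t+s\mathbf 1)=\Phi(t)+s$ for all $s\in\mathbb R$.*

Examples are the mean, the maximum, the mean of the $k$ largest coordinates, and the supremum of any family of weighted means.

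**Corollary 3.4.** *Let $f_1,\dots,f_N$ be convex and $G$-Lipschitz, let $\Phi$ be a known aggregation function, and put $F=\Phi(f_1,\dots,f_N)$. Let $C$ be a known closed convex set with $0\in C\subset\mathbb B_R$, and let $\kappa=GR/\varepsilon\ge1$. A deterministic algorithm finds $\bar x\in C$ with $F(\bar x)\le\min_CF+\varepsilon$ using $O(N\kappa+\kappa^2)$ evaluations, with an absolute implied constant.*

*If $\Phi$ is symmetric, $H$ is infinite-dimensional, $C=\mathbb B_R$ and $\kappa\ge16$, then the deterministic complexity is $\Theta(N\kappa+\kappa^2)$.*

*Proof.* We maintain numbers $a,w$ and a point $x\in C$ with
$$a\le\min_CF\le F(x)\le a+w.$$
The function $F$ is $G$-Lipschitz. So after $N$ evaluations we can start from $x=0$, $w=GR$ and $a=F(0)-GR$.

While $w>\varepsilon$, apply Theorem 3.1 with
$$D=C\times\{t:\Phi(t)\le a+w/3\},\qquad\varepsilon_i=w/3.$$
If it reports that there is no solution, increase $a$ by $w/3$. Otherwise it returns a point of $C$ at which $F\le a+2w/3$, and we take this point as $x$. In both cases replace $w$ by $2w/3$. The values $3GR/w$ used in these calls increase geometrically and stay below $3\kappa$. Summing (3.1) proves the upper bound.

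If $\Phi$ is symmetric, averaging over permutations gives $\Phi(t)\ge\frac1N\sum_it_i$. For the instances of Theorem 3.3 we have $F(u)=0$, so the lower bound (3.8) applies. $\square$

**Corollary 3.5.** *Let $\{f_i\}_{i=1}^\infty$ be convex functions on $H$, with $f_i$ being $G_i$-Lipschitz, and let $\lambda_i>0$ satisfy $\sum_i\lambda_i\le1$. Let $C\subset\mathbb B_R$ be a known closed convex set containing a point $u$ with $f_i(u)\le0$ for all $i$. For every $n\ge1$, a deterministic algorithm making at most $n$ evaluations in total finds $\bar x\in C$ with*
$$f_i(\bar x)\le G_iR\max\Big\{\frac{60}{\sqrt n},\ \frac{1800}{\lambda_in}\Big\}\qquad\text{for every }i\in\mathbb N.\tag{3.9}$$
*In particular, let $\{T_i\}_{i=1}^\infty$ be metric projections onto closed convex sets with a common fixed point in $C$. After at most $n$ evaluations of single mappings, $\|\bar x-T_i\bar x\|$ satisfies (3.9) with $G_i=1$.*

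*Proof.* Put $m=n/900$ and $\kappa_i=\min\{\sqrt m,\lambda_im\}$. The set $\Lambda=\{i:\kappa_i\ge1\}$ is finite. If it is empty, return any point of $C$. Otherwise apply Theorem 3.1 to the indices in $\Lambda$, with
$$D=C\times(-\infty,0]^\Lambda,\qquad\varepsilon_i=G_iR/\kappa_i.$$
This takes at most $450(m+m)=n$ evaluations. The system is consistent, so the algorithm returns $\bar x\in C$ with $f_i(\bar x)\le G_iR/\kappa_i$ for $i\in\Lambda$. For $i\notin\Lambda$,
$$f_i(\bar x)\le G_i\|\bar x-u\|\le2G_iR\le2G_iR/\kappa_i.$$
These estimates give (3.9).

For the last assertion, take $f_i(x)=\|x-T_ix\|$. This distance function is convex and $1$-Lipschitz, and one evaluation of $T_i$ gives its value and a subgradient. $\square$
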